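# Minimax Risk Bounds for Label-Free Data Selection under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *label-free data selection*. A learner sees unlabeled source and target points in $[0,1]^d$, selects one distinct source point for each target point, and then uses the selected points, with equal weights, in place of labeled target data. In causal inference this is one-to-one matching without replacement. We determine the best accuracy that any selection rule can reach. If the density ratio is $\alpha$-smooth and the conditional loss is $\beta$-smooth, the minimax error in the target risk is $\Theta(n^{-1/2}+n^{-(\alpha+\beta)/d})$ for all $\alpha,\beta>0$. The covariate density only needs to be bounded above and below. The difficulty is that bias corrections produce signed weights, while selection probabilities must lie in $[0,1]$. We build weights with product-form bias on small blocks, and use a duality argument to make them bounded while almost preserving their means. A second algorithm handles every covariate distribution at the cost of a logarithmic factor. When $\alpha+\beta>d/2$, averages over the selected points have the same limit law as averages over labeled target points, and the unadjusted paired $t$-interval is valid in every dimension.

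## 1 Introduction

Distribution shift is often corrected by choosing which data to keep. Training sets are resampled to resemble a target domain (Zadrozny, 2004; Xie et al., 2023), and observational studies keep one control for each treated unit. The output is an ordinary unweighted data set. It can be fixed before any label is collected and passed to any learning algorithm. These benefits are useful only if the bias left by selection is small compared with sampling error.

Most of the theory concerns distance-based matching, whose bias grows quickly with the dimension. Even with replacement and smooth regression functions, nearest-neighbor matching has bias of order $n^{-2/d}$ (Abadie and Imbens, 2006; Viel et al., 2025). Without replacement, the remaining mismatch can invalidate standard tests (Guo and Rothenhäusler, 2023). Recently, Jin (2026) studied when inexact one-to-one matching permits inference without adjustment.

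Unrestricted estimators can do much better. Higher-order influence functions attain the parametric rate when the smoothness indices satisfy $\alpha+\beta>d/2$, and no estimator attains it when $\alpha+\beta<d/2$ (Robins et al., 2008, 2009; Liu et al., 2017). However, these estimators add signed corrections and do not return a data set. This leaves a basic question: *how accurate can selection alone be, and how much smoothness does it need for the parametric rate?* To our knowledge, neither the rate nor the threshold was known.

We answer both parts of this question.

- We give a rule, Block-Balanced Selection (BBS), whose error is $O(n^{-1/2}+n^{-(\alpha+\beta)/d})$ uniformly over a class of losses (Theorem 5.3). The rule does not know the class. The bound has no logarithmic factor and requires no smoothness of the covariate density.

- We prove a matching lower bound for all selection rules, including randomized ones (Theorem 5.4). It holds even when the covariates are known to be uniform.

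- We then drop every assumption on the covariate distribution in $[0,1]^d$. Our second rule, BBS-Prune, has error $O(n^{-1/2}+(\log n/n)^{(\alpha+\beta)/d})$ (Theorem 6.2).

- For $\alpha+\beta>d/2$, we prove asymptotic normality and the validity of the paired $t$-interval. A version of the selection probabilities also gives an efficient estimator with nonnegative, label-free weights (Theorem 6.3). For $\alpha+\beta\le d/2$, no rule makes the imbalance uniformly negligible.

Thus restricting the learner to an unweighted subset does not raise the smoothness threshold.

## 2 Related Work

**Matching and Selection.** Abadie and Imbens (2012) derive the limit law of matching without replacement when the treated units are a vanishing fraction of the sample. Sävje (2022) shows that it is generally inconsistent if the propensity score exceeds $1/2$. Wang and Zubizarreta (2023) prove root-$n$ consistency for matching methods that target aggregate balance. Portier et al. (2024) and Viel et al. (2025) study nearest neighbors with replacement under covariate shift. These works, like Guo and Rothenhäusler (2023) and Jin (2026), analyze particular procedures. We optimize over all rules.

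**Estimation under Low Smoothness.** Holzmann and Meister (2024) obtain the rate $n^{-1/2}+n^{-\beta/d}$ with local polynomial weights, which may be negative. Robins et al. (2008) and Liu et al. (2017) exploit both smoothness indices through truncated series expansions. Our Lemma 4.1 is a fixed-design version of that idea, and it uses separate data for different factors as in Newey and Robins (2018). Our lower bound uses the correlated bumps of Robins et al. (2009). We bound a posterior mean rather than a testing distance, which gives a larger lower bound for selection rules than their $n^{-2(\alpha+\beta)/(2(\alpha+\beta)+d)}$.

**Bounded Estimators and Rounding.** Exactly unbiased estimation with values in $[0,1]$ is the Bernoulli factory problem (Keane and O'Brien, 1994). We need an approximate version with a fixed number of non-identical coins. We obtain it from a duality argument that is classical for lacunary series (Rudin, 1960). We also use pivotal sampling (Deville and Tillé, 1998) and the outlier removal idea of Blum et al. (1998) and Dunagan and Vempala (2004).

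## 3 Problem Setting

Let $(X_i,D_i,Y_i)$, $i\in[n]$, be i.i.d., with covariate $X_i\in[0,1]^d$, domain indicator $D_i\in\{0,1\}$, and hidden label $Y_i$. The *target* points are $T=\{i:D_i=1\}$, and the others are *source* points. A *selection rule* is a possibly randomized function of $(X_i,D_i)_{i\le n}$ that returns a set $S$ of source points with $|S|=\min\{|T|,n-|T|\}$.

For a loss $f(x,y)$, define
$$R(f)=\mathbb E[f(X,Y)\mid D=1],\qquad \widehat R(f)=\frac1{\max\{|T|,1\}}\sum_{j\in S}f(X_j,Y_j).$$
We measure a rule by $\mathbb E\sup_{f\in\mathcal F}|\widehat R(f)-R(f)|$. Twice this quantity bounds the expected excess target risk of empirical risk minimization on $S$.

Let $e(x)=\mathbb P(D=1\mid X=x)$ and $r=e/(1-e)$, which is proportional to the density ratio. Let $m_f(x)=\mathbb E[f(x,Y)\mid X=x]$. The *imbalance* of a function $m$ is
$$\Delta(m)=\sum_{j\in S}m(X_j)-\sum_{i\in T}m(X_i).$$
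The Hölder ball $\mathcal H(\alpha,L)$ consists of functions on $[0,1]^d$ whose derivatives up to order $k=\lceil\alpha\rceil-1$ are bounded by $L$, and whose derivatives of order $k$ are $(\alpha-k)$-Hölder with constant $L$. Fix $\alpha,\beta>0$, $L\ge1$, $\epsilon\in(0,1/8]$ and $p\in(0,2)$, and put $s=\alpha+\beta$.

**Assumption 3.1.** $Y$ and $D$ are independent given $X$, and $\epsilon\le e(x)\le 1/2-\epsilon$ for all $x$.

**Assumption 3.2.** $e\in\mathcal H(\alpha,L)$, and $m_f\in\mathcal H(\beta,L)$ for all $f\in\mathcal F$.

**Assumption 3.3.** Every $f\in\mathcal F$ satisfies $|f|\le1$, and the sup-norm covering numbers satisfy $\log N(u,\mathcal F)\le Lu^{-p}$ for all $u>0$.

**Assumption 3.4.** $X$ has a density with values in $[1/L,L]$.

Assumption 3.1 is covariate shift with overlap. Its upper bound ensures that source points outnumber target points locally. Assumption 3.3 covers a single loss and bounded, Lipschitz-parametrized families. Assumption 3.4 is dropped in Section 6.

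Constants $C,c>0$ depend only on $(d,\alpha,\beta,L,\epsilon,p)$ and may change between lines. In the upper bounds we take $n$ larger than such a constant; smaller $n$ are covered by enlarging $C$.

## 4 Challenges and New Techniques

**Obtaining a Product-Form Bias.** Suppose source point $j$ is selected with probability $w_j$. Its signed contribution to the imbalance is
$$z_j=(1-D_j)w_j-D_j .$$
If the weights balance polynomials on a cube of side $h$, the imbalance is $O(h^\beta)$ per point. To gain a further factor $h^\alpha$, we also want $\mathbb E z_j=O(h^\alpha)$. Fitting and balancing the weights on the same points creates dependence that can destroy the second property.

We therefore divide a block of points into groups. The weights of each group are fitted on some of the other groups, and its imbalance is absorbed by the remaining ones.

Fix integers $q,J\ge1$. Let $B$ be a finite set, and let $V\subseteq\mathbb R^B$ be a subspace of dimension at most $q$ that contains the all-ones vector $\mathbf 1$. The *leverages* are the diagonal entries of the orthogonal projection onto $V$. We call $(B,V)$ *$\lambda$-regular* if $B\neq\emptyset$ and all leverages are at most $\lambda$.

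In this section, the $D_j$, $j\in B$, are independent with means $e_j\le1/2$, and $r_j=e_j/(1-e_j)$. We are given a *pilot* $a\in[\epsilon,1/2-\epsilon]$ such that
$$\max_j|e_j-a|\le\delta,\qquad |B|\delta^2\le\epsilon/2 .$$
We write $\mathbb E_e$ for the true expectation and $\mathbb E_a$ for the expectation when all means equal $a$. Distances to $V$ are Euclidean. Constants in this section depend only on $(q,J,\epsilon)$.

**Lemma 4.1.** *Let $(B,V)$ be $\lambda$-regular with $\lambda\le 1/(4q(2J+1)^2)$. There are functions $u_j$ of $(D_i)_{i\ne j}$, determined by $V$ and $a$, such that $\mathbb E_a(u_j-1)^2\le C\lambda$ and, for all $m\in\mathbb R^B$,*
$$\Big|\sum_jm_j\,\mathbb E_e\Big[\frac{1-D_j}{1-a}\,u_j-1\Big]\Big|\le C\operatorname{dist}(m,V)\operatorname{dist}(r,V)+C|B|\,\|m\|_\infty\delta^J .$$

**Bounding the Weights by Duality.** Lemma 4.1 suggests the weights $u_j/(1-a)-1$, but these can leave $[0,1]$. The optimal rate calls for blocks of constant size. On such blocks, clipping can shift the mean by an amount that does not vanish with $n$. Instead, we replace each weight by a bounded function whose mean has the same Taylor expansion around the pilot up to order $J$.

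**Lemma 4.2.** *For every function $U$ of a subset of $(D_j)_{j\in B}$, there is a function $F$ of the same variables, determined by $U$ and $a$, such that*
$$\|F\|_\infty\le C(\mathbb E_aU^2)^{1/2},\qquad |\mathbb E_eF-\mathbb E_eU|\le C(\mathbb E_aU^2)^{1/2}(|B|\delta^2)^{J/2}.$$

The constant does not depend on $|B|$. Combining the two lemmas gives selection probabilities.

**Lemma 4.3.** *There is $\lambda_0=\lambda_0(q,J,\epsilon)>0$ with the following property. If $(B,V)$ is $\lambda$-regular and $\lambda\le\lambda_0$, there are functions $w_j$ of $(D_i)_{i\neq j}$, determined by $V$ and $a$, that always satisfy*
$$\epsilon/2\le w_j\le1-\epsilon,\qquad |w_j-a/(1-a)|\le C\sqrt\lambda .$$
*Moreover, for all $m\in\mathbb R^B$,*
$$\Big|\sum_jm_j\,\mathbb E_ez_j\Big|\le C\operatorname{dist}(m,V)\operatorname{dist}(r,V)+C|B|\,\|m\|_\infty(|B|\delta^2)^{J/2}. \tag{1}$$

The proofs are in Appendix A. A crude pilot with polynomially small error is enough, because a large constant $J$ then makes the last term negligible.

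## 5 Optimal Risk for Label-Free Selection

**Idea and Outline.** We work at two scales. Small blocks, of side about $n^{-1/d}$, control the bias through Lemma 4.3. Larger cubes, called strata, provide the pilots and are used to round the probabilities to a set of the required size.

**Algorithm.** Set
$$\ell=\lceil\max\{\alpha,\beta\}\rceil-1,\quad q=\binom{d+\ell}{d},\quad \kappa=\frac{\min\{\alpha,1\}}{64d},\quad \delta=n^{-\kappa},\quad J=\lceil2/\kappa\rceil .$$
Unless stated otherwise, $\lambda=\lambda_0$. Let $K=\lceil C_0\lambda^{-1}\log n\rceil$ for a large constant $C_0$.

The *strata* are the dyadic cubes of side $h_0\in[n^{-1/(4d)},2n^{-1/(4d)})$, so there are at most $n^{1/4}$ of them. We split the sample into two *halves* by the parity of the index. A stratum is *large* if it contains at least $n^{1/8}$ points from each half, and *small* otherwise.

A *block system* is a family of disjoint index sets computed from the covariates alone. Each block $B$ belongs to one half, and its points lie in a dyadic cube of side $h_B\le h_0$. It carries the space
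$$V_B=\{(P(\widetilde X_j))_{j\in B}:\ P\text{ a polynomial of degree at most }\ell\},$$
where $\widetilde X_j\in[0,1]^d$ and $\|\widetilde X_j-X_j\|_\infty\le1/n$. The system is *valid* if every $(B,V_B)$ is $\lambda$-regular, every block has at most $K$ points, and each half of each stratum has fewer than $K$ points outside the blocks.

In this section $\widetilde X_j=X_j$. For a given half, a cube *passes* if the points of that half in the cube form a $\lambda$-regular set.

> **Algorithm 1 (BBS)**
>
> 1. For each half, start from the strata and split a cube whenever all its $2^d$ children pass. The points of each terminal cube form a block.
> 2. For each half of each large stratum, let the pilot $a$ be the average of $D$ over the other half of that stratum, clipped to $[\epsilon,1/2-\epsilon]$.
> 3. In large strata, compute $w_j$ on each block by Lemma 4.3. Put $w_j=a/(1-a)$ outside the blocks.
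> 4. In each large stratum $A$, put $w'_j=w_j+t_A$. Choose $t_A$ so that the source weights sum to the number of targets in $A$.
> 5. In each large stratum, round the source weights $w'_j$ by pivotal sampling (Lemma E.4). Pair the selected points with the targets of that stratum in any order.
> 6. Pair the targets of small strata with arbitrary unused source points.
>
> If the block system is invalid or a step is infeasible, return an arbitrary selection.

**Risk Analysis.** The first lemma shows that typical blocks have side $O(n^{-1/d})$.

**Lemma 5.1.** *Under Assumption 3.4, Step 1 gives a valid system with probability at least $1-1/n$, and $\mathbb E\sum_B|B|h_B^s\le Cn^{1-s/d}$.*

The second lemma applies to any method of forming blocks.

**Lemma 5.2.** *Let Assumptions 3.1–3.3 hold, and let $1/\log n\le\lambda\le\lambda_0$. Run Steps 2–6 on a block system that is valid with probability at least $1-1/n$. With $\gamma=\min\{\beta,1\}(1-p/2)/(8d)$,*
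$$\mathbb E\sup_{f\in\mathcal F}|\Delta(m_f)|\le C\,\mathbb E\sum_B|B|h_B^s+Cn^{1/2-\gamma}.$$

**Theorem 5.3.** *Under Assumptions 3.1–3.4, Algorithm 1 satisfies*
$$\mathbb E\sup_{f\in\mathcal F}|\widehat R(f)-R(f)|\le C\big(n^{-1/2}+n^{-(\alpha+\beta)/d}\big).$$

*Proof sketch.* The error consists of label noise, the sampling error of the target covariates, and the imbalance. Chaining bounds the first two by $O(n^{-1/2})$. Lemmas 5.1 and 5.2 bound the third. Appendix D.1 gives the full proof. ∎

This rate cannot be improved, even for a single loss.

**Theorem 5.4.** *Let $n\ge2$, $Y\in\{-1,1\}$, and $\mathcal F=\{f\}$ with $f(x,y)=y$. For every selection rule,*
$$\sup|\mathbb E\Delta(m_f)|\ge c\,n^{1-(\alpha+\beta)/d},\qquad \sup\mathbb E|\widehat R(f)-R(f)|\ge c\big(n^{-1/2}+n^{-(\alpha+\beta)/d}\big).$$
*The suprema are over distributions with uniform $X$ that satisfy Assumptions 3.1 and 3.2.*

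*Proof sketch.* We perturb $e$ and $m_f$ by bumps with the same random signs, on cubes so small that most points are alone in their cube. The perturbation raises the target mean. A source point that is alone has nonpositive posterior mean label, so no subset can follow this increase. Appendix D.2 gives the full proof. ∎

## 6 Near-Optimal Risk under Arbitrary Covariates

We now remove Assumption 3.4. The covariate distribution may have atoms or be singular.

**High-Leverage Points.** A cube may now contain many points and still fail to pass. We remove the points of high leverage and send them to a coarser scale. After rounding the covariates to a grid, a determinant argument limits the number of removals.

> **Algorithm 2 (BBS-Prune)**
>
> 1. Put $\widetilde X_j=\lfloor nX_j\rfloor/n$, and take a dyadic $h_1\in[(K/n)^{1/d},2(K/n)^{1/d})$.
> 2. For $h=h_1,2h_1,\dots,h_0$, each half, and each dyadic cube of side $h$, repeat the following while the cube has at least $K$ unassigned points of that half. Take $K$ of them. Delete points of leverage above $\lambda$ one at a time, recomputing the leverages after each deletion. Make the surviving points a block. Deleted points stay unassigned.
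> 3. Run Steps 2–6 of Algorithm 1.

**Proposition 6.1.** *Let $1/\log n\le\lambda\le\lambda_0$ and $s'=\min\{s,3d/4\}$. For all $X_1,\dots,X_n\in[0,1]^d$, Algorithm 2 produces a valid system with $\sum_B|B|h_B^s\le Cn(K/n)^{s'/d}$.*

**Risk Analysis.** Lemma 5.2 now gives the following bound.

**Theorem 6.2.** *Under Assumptions 3.1–3.3, Algorithm 2 satisfies*
$$\mathbb E\sup_{f\in\mathcal F}|\widehat R(f)-R(f)|\le C\Big(n^{-1/2}+\Big(\frac{\log n}n\Big)^{(\alpha+\beta)/d}\Big).$$
*If $\alpha+\beta>d/2$, then $\mathbb E\sup_f|\Delta(m_f)|=o(\sqrt n)$, uniformly over these distributions.*

Together with Theorem 5.4, this shows that a uniformly $o(\sqrt n)$ imbalance is achievable exactly when $\alpha+\beta>d/2$. In that regime, no adjustment is needed for inference.

**Theorem 6.3.** *Fix a distribution satisfying Assumptions 3.1–3.3 with $\alpha+\beta>d/2$. Fix $f\in\mathcal F$ and run Algorithm 2.*

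*(i) $\sqrt{|T|}\,(\widehat R(f)-R(f))$ converges in law to $\mathcal N\big(0,\operatorname{Var}(f(X,Y)\mid D=1)\big)$.*

*(ii) Suppose $f(x,y)=y$, and each i.i.d. unit also has a bounded treated outcome $Y'_i$, observed when $D_i=1$. Let $\widehat\tau$ and $\widehat\sigma^2$ be the sample mean and variance of $Y'_i-Y_j$ over the matched pairs $(i,j)$. Let*
$$\tau=\mathbb E[Y'-Y\mid D=1],\qquad \sigma^2=\operatorname{Var}(Y'-m_f(X)\mid D=1)+\mathbb E[\operatorname{Var}(Y\mid X)\mid D=1].$$
*If $\sigma^2>0$, then $\sqrt{|T|}\,(\widehat\tau-\tau)/\widehat\sigma$ converges in law to $\mathcal N(0,1)$.*

*(iii) Take $\lambda=1/\log n$. Let $W_j=w'_j$ for source points in large strata, and let $W_j=0$ otherwise or if the algorithm fails. Then $W_j\in[0,1]$, and $\widetilde R(f)=\sum_jW_jf(X_j,Y_j)/\max\{|T|,1\}$ satisfies*
$$\widetilde R(f)-R(f)=\frac1{n\,\mathbb ED}\sum_{i=1}^n\Big[D_i\big(m_f(X_i)-R(f)\big)+(1-D_i)\,r(X_i)\big(f(X_i,Y_i)-m_f(X_i)\big)\Big]+o_P(n^{-1/2}).$$

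The limit in (i) is the one obtained by labeling the target points themselves. The expansion in (iii) has the efficient influence function (Hahn, 1998).

## 7 Conclusion

We showed that the minimax error of label-free selection is $\Theta(n^{-1/2}+n^{-(\alpha+\beta)/d})$, and that arbitrary covariate distributions cost at most a logarithmic factor. For fixed problem parameters and constant $\lambda$, the block computations have polynomial size because blocks have $O(\log n)$ points. However, the constants and the exponent are large, and we make no claim of practicality. It remains open (i) whether the logarithm in Theorem 6.2 is needed, (ii) what the rate is when $e$ may approach $0$ or $1/2$, and (iii) whether a practical rule attains the same rate.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

**Groups.** Let $G=2J+1$. Let the columns of $\Psi$ be an orthonormal basis of $V$, and let $\psi_j^\top$ be its rows. Then $\sum_j\psi_j\psi_j^\top=I$ and $\|\psi_j\|^2\le\lambda$.

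For a partition $(B_g)_{g\in\mathbb Z/G\mathbb Z}$ of $B$, put $\Gamma_g=\sum_{j\in B_g}\psi_j\psi_j^\top$. If the points are assigned to groups independently and uniformly, then
$$\mathbb E\sum_g\|\Gamma_g-I/G\|_F^2\le\sum_j\|\psi_j\|^4\le\lambda q\le\frac1{4G^2}.$$
Hence we can fix a partition with $\Gamma_g\succeq I/(2G)$ for all $g$.

Let $\Pi_g$ be the coordinate projection onto $B_g$, and put $H_g=\Psi\Gamma_g^{-1}\Psi^\top\Pi_g$. Then $H_gv=v$ for $v\in V$, and $H_gH_g^\top=\Psi\Gamma_g^{-1}\Psi^\top$. It follows that
$$\|H_g\|\le\|H_g\|_F\le C,\qquad \|(H_g-I)x\|\le C\operatorname{dist}(x,V)\quad\text{for all }x. \tag{2}$$
Each row of $H_g$ has squared norm at most $2G\lambda$, and each column has squared norm at most $4G^2\lambda$.

**Construction.** Put $\xi_j=(D_j-a)/(1-a)$ and $\Xi=\operatorname{diag}(\xi)$, so that $(1-D_j)/(1-a)=1-\xi_j$. For each $g$ and $k=1,\dots,J$, define
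$$v_g^0=\mathbf 1,\qquad v_g^k=\mathbf 1+H_{g+k}\Xi v_g^{k-1},$$
$$\rho_g^0=\Pi_g\big(\mathbf 1-(I-\Xi)v_g^J\big),\qquad b_g^k=H_{g-k}^\top\rho_g^{k-1},\qquad \rho_g^k=\Xi b_g^k .$$
Finally, let
$$u=\sum_g\Big(\Pi_gv_g^J+\sum_{k=1}^Jb_g^k\Big).$$
The vector $v_g^k$ depends only on the indicators in groups $g+1,\dots,g+k$. The vector $b_g^k$ is supported on $B_{g-k}$ and depends only on groups $g-k+1,\dots,g+J$. Since $G=2J+1$, these groups do not include $g-k$. Thus $u_j$ does not depend on $D_j$.

We have $(I-\Xi)\Pi_gv_g^J-\Pi_g\mathbf 1=-\rho_g^0$ and $(I-\Xi)b_g^k=H_{g-k}^\top\rho_g^{k-1}-\rho_g^k$. Summing these identities gives
$$\langle m,(I-\Xi)u-\mathbf 1\rangle=\sum_g\Big(\sum_{k=1}^J\big\langle(H_{g-k}-I)m,\rho_g^{k-1}\big\rangle-\langle m,\rho_g^J\rangle\Big). \tag{3}$$

**Mean under $\mathbb E_e$.** Let $M=\mathbb E_e\Xi$, so $\|M\|\le2\delta$. Let $u^*=(I-M)^{-1}\mathbf 1=(1-a)(\mathbf 1+r)$. Then $Mu^*=u^*-\mathbf 1$ and $\operatorname{dist}(u^*,V)\le\operatorname{dist}(r,V)$. Independence of the groups and $H_{g+k}\mathbf 1=\mathbf 1$ give
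$$\mathbb E_ev_g^k-u^*=H_{g+k}M(\mathbb E_ev_g^{k-1}-u^*)+(H_{g+k}-I)u^* .$$
Since $\|\mathbf 1-u^*\|\le\sqrt{|B|}$, iterating and using (2) yields
$$\|\mathbb E_ev_g^J-u^*\|\le C\operatorname{dist}(r,V)+C\delta^J\sqrt{|B|}.$$
Independence also gives $\mathbb E_e\rho_g^0=\Pi_g(I-M)(u^*-\mathbb E_ev_g^J)$ and $\mathbb E_e\rho_g^k=MH_{g-k}^\top\mathbb E_e\rho_g^{k-1}$. Therefore
$$\|\mathbb E_e\rho_g^k\|\le C\delta^k\big(\operatorname{dist}(r,V)+\delta^J\sqrt{|B|}\big),\qquad 0\le k\le J.$$
Take expectations in (3). The claimed bias bound follows from (2), Cauchy–Schwarz, $\operatorname{dist}(r,V)\le\sqrt{|B|}$, and $\operatorname{dist}(m,V)\le\|m\|\le\sqrt{|B|}\,\|m\|_\infty$.

**Second moments under $\mathbb E_a$.** Now the $\xi_j$ are independent and centered, with variance at most $1$. If a random vector $y$ does not depend on the indicators in $B_g$, then for any fixed vector $x$,
$$\mathbb E_a\Big(\sum_{j\in B_g}x_j\xi_jy_j\Big)^2\le\|x\|^2\max_j\mathbb E_ay_j^2. \tag{4}$$
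Apply (4) inductively to the rows of $H_{g+k}$. Every coordinate of $v_g^k-\mathbf 1$ then has second moment at most $C\lambda$. Summing (4) over the rows also gives $\mathbb E_a\|v_g^J-\mathbf 1\|^2\le C\|H_{g+J}\|_F^2\le C$.

Next, write
$$b_g^1=H_{g-1}^\top\Pi_g(\mathbf 1-v_g^J)+H_{g-1}^\top\Pi_g\Xi v_g^J .$$
Each coordinate of the first term has second moment at most $C\lambda$, by Cauchy–Schwarz and the column bound. The same holds for the second term by (4). Applying (4) to $b_g^k=H_{g-k}^\top\Xi b_g^{k-1}$ extends the bound to all $k\le J$. Finally, $u_j-1$ is a sum of $J+1$ such coordinates, so $\mathbb E_a(u_j-1)^2\le C\lambda$. ∎

### A.2 Proof of Lemma 4.2

All norms here are taken under $\mathbb E_a$. Put $\chi_j=(D_j-a)/\sqrt{a(1-a)}$. Products of distinct $\chi_j$ form an orthonormal basis. Let $\mathcal P_J$ be the span of the products of at most $J$ of the variables on which $U$ is defined.

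For $P\in\mathcal P_J$, Lemma E.1 and Hölder's inequality $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$ give $\|P\|_2\le(9/\epsilon)^{J/2}\|P\|_1$. Hence
$$|\mathbb E_a[UP]|\le(9/\epsilon)^{J/2}\|U\|_2\|P\|_1 .$$
By the Hahn–Banach theorem, $P\mapsto\mathbb E_a[UP]$ extends from $\mathcal P_J$ to $L^1$ with the same bound. The extension is represented by a function $F$ with $\|F\|_\infty\le(9/\epsilon)^{J/2}\|U\|_2$ and $F-U\perp\mathcal P_J$. For definiteness, take the unique such $F$ of smallest $L^2$ norm.

The likelihood ratio of the true law to the pilot law is $\prod_j(1+t_j\chi_j)$, where $t_j=(e_j-a)/\sqrt{a(1-a)}$. Put $\theta=\sum_jt_j^2\le2|B|\delta^2/\epsilon\le1$. The part of the likelihood ratio of degree above $J$ has squared norm at most $\sum_{k>J}\theta^k/k!\le\theta^J$. Thus
$$|\mathbb E_e(F-U)|\le\|F-U\|_2\,\theta^{J/2}\le C\|U\|_2(|B|\delta^2)^{J/2}.\qquad∎$$

### A.3 Proof of Lemma 4.3

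Apply Lemma 4.2 to $U=u_j-1$, viewed as a function of $(D_i)_{i\ne j}$, and call the result $F_j$. Then $|F_j|\le C\sqrt\lambda$. Choose $\lambda_0$ so that Lemma 4.1 applies and $|F_j|\le\epsilon/2$. Define
$$w_j=\frac{a+F_j}{1-a}.$$
The bounds on $w_j$ follow from $\epsilon\le a\le1/2-\epsilon$. Moreover, $z_j=(1-\xi_j)(1+F_j)-1$. Neither $F_j$ nor $u_j$ depends on $D_j$, so
$$\big|\mathbb E_ez_j-\mathbb E_e[(1-\xi_j)u_j-1]\big|=\frac{1-e_j}{1-a}\,\big|\mathbb E_eF_j-\mathbb E_e(u_j-1)\big|\le C(|B|\delta^2)^{J/2}.$$
Combining this with Lemma 4.1 proves (1). ∎

## B Proofs for the Lemmas in Section 5

### B.1 Proof of Lemma 5.1

Fix a half and a dyadic cube $Q$ of side $h$, and put $\nu=nh^d$. Let $\phi_Q(x)$ be the vector of monomials of degree at most $\ell$ after rescaling $Q$ to $[0,1]^d$, with $\phi_Q=0$ outside $Q$. Then $\|\phi_Q\|^2\le q$.

By Assumption 3.4, the matrix $\sum_j\phi_Q(X_j)\phi_Q(X_j)^\top$, summed over the half, has expectation at least $c\nu I$. By Lemma E.2, its smallest eigenvalue is at least $c\nu/2$ except with probability $qe^{-c\nu/(8q)}$. In that case all leverages are at most $2q/(c\nu)$, which is at most $\lambda_0$ once $\nu$ exceeds a constant. After adjusting constants, for every $\nu$,
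$$\mathbb P(Q\text{ does not pass})\le Ce^{-c\nu}. \tag{5}$$

**Validity.** There are at most $2n$ dyadic cubes with $\nu\ge1$. By (5), for a large constant $C_1$, all cubes with $\nu\ge C_1\log n$ pass for both halves with probability at least $1-1/(2n)$. On this event, all terminal cubes pass and have $\nu<2^dC_1\log n$.

Each terminal cube then lies in a dyadic cube with $\nu\in[2^dC_1\log n,4^dC_1\log n)$. By the Chernoff bound, all those cubes contain at most $C\log n$ points with probability at least $1-1/(2n)$. For large $C_0$, the system is valid on both events.

**Cost.** Blocks with $\nu\le1$ contribute at most $n^{1-s/d}$. A cube with $\nu>1$ is terminal only if one of its children does not pass. Its number of points has second moment at most $C\nu^2$. By (5) and Cauchy–Schwarz, its expected contribution is at most $Ch^s\nu e^{-c\nu}$.

There are $n/\nu$ cubes at this scale, and $h^s=(\nu/n)^{s/d}$. The total is at most $Cn^{1-s/d}\sum_\nu\nu^{s/d}e^{-c\nu}$. The values $\nu>1$ form a geometric sequence, so the sum is bounded. ∎

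### B.2 Proof of Lemma 5.2

Write $e_j=e(X_j)$, and let $n_A$ be the number of points in stratum $A$. Since $K\le C\log^2n$ and $\delta^J\le n^{-2}$, for large $n$ we have
$$K\delta^2\le\epsilon/2,\qquad (K\delta^2)^{J/2}\le1/n. \tag{6}$$

**Small strata.** For a stratum $A$, let $N,N'$ be the counts from the two halves, and let $\nu=n\mathbb P(X\in A)$. The counts are independent binomials with means in $[\nu/3,\nu]$. Thus
$$\mathbb E[N\mathbf 1\{A\text{ small}\}]\le n^{1/8}+\nu\,\mathbb P(N'<n^{1/8}).$$
If $\nu\ge6n^{1/8}$, Chebyshev's inequality bounds the probability by $12/\nu$. So the right side is always at most $Cn^{1/8}$. The number $n_{\rm sm}$ of points in small strata therefore satisfies
$$\mathbb En_{\rm sm}\le Cn^{3/8}. \tag{7}$$

**The good event.** Call a pilot *accurate* if $|a-e_j|\le\delta$ for every $j$ in its stratum. The oscillation of $e$ on a stratum is at most $Ch_0^{\min\{\alpha,1\}}$. Given the covariates, an average of at least $n^{1/8}$ indicators is within $n^{-1/32}$ of its mean except with probability $2\exp(-2n^{1/16})$. Both errors are $o(\delta)$, and clipping does not increase the error. Hence all pilots are accurate with probability at least $1-C/n$.

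Fix a half, and condition on all covariates and on the indicators of the other half. Suppose the system is valid and the pilots used by this half are accurate; both conditions are determined by the conditioning. The vectors $(z_j)_{j\in B}$ are then independent across the blocks of this half, and $|z_j|\le1$.

In a large stratum $A$, the sum of $z_j$ over these blocks has mean of absolute value at most $C$. This follows from (6) and from (1) with $m=\mathbf 1$. Since $\sum_{B}|B|^2\le Kn_A$ over these blocks, the sum deviates from its mean by more than $\sqrt{Kn_A}\log n$ with probability at most $2\exp(-\tfrac12\log^2n)$. Points outside the blocks add at most $K\le n_A$.

Finally, since $e\le1/2-\epsilon$, Hoeffding's inequality shows that $|T|\le n/2$ and that every large stratum has at least $n_A/2$ source points, except with probability $C/n$. The shift $t_A$ equals $-\sum_{j\in A}z_j$ divided by the number of source points in $A$. Therefore, on an event $\mathcal E$ of probability at least $1-C/n$, the system is valid, all pilots are accurate, $|T|\le n/2$, and
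$$|t_A|\le C\sqrt{K/n_A}\,\log n\le\epsilon/2\quad\text{for all large }A. \tag{8}$$
On $\mathcal E$ we have $w'_j\in[0,1]$, and all steps are feasible. The complement contributes at most $C$ to $\mathbb E\sup_f|\Delta(m_f)|$.

**Decomposition.** For $m=m_f$ and $j$ in a large stratum $A$, put
$$\widetilde m_j=m(X_j)-\frac{\sum_{i\in A}(1-e_i)m(X_i)}{\sum_{i\in A}(1-e_i)}.$$
Then $\sum_{j\in A}(1-e_j)\widetilde m_j=0$ and $|\widetilde m_j|\le\omega:=Ch_0^{\min\{\beta,1\}}$. The map $f\mapsto\widetilde m$ is $2$-Lipschitz in the sup norm, so Lemma E.3 applies to these vectors. Also $\omega^{1-p/2}\le Cn^{-2\gamma}$.

Let $I_j$ indicate selection in Step 5. That step selects as many points in each large stratum as it has targets, so the subtracted constants cancel. On $\mathcal E$,
$$\Delta(m)=\underbrace{\sum_jz_j\widetilde m_j}_{\Delta_1}+\underbrace{\sum_At_A\sum_{j\in A}(e_j-D_j)\widetilde m_j}_{\Delta_2}+\underbrace{\sum_{j:D_j=0}(I_j-w'_j)\widetilde m_j}_{\Delta_3}+\Delta_4. \tag{9}$$
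The sums run over large strata. The term $\Delta_4$ comes from Step 6 and satisfies $|\Delta_4|\le2n_{\rm sm}$.

**The term $\Delta_1$.** Points outside the blocks contribute at most $CKn^{1/4}$. For the blocks, treat each half separately under the conditioning above.

Since $e\le1/2$, we have $r\in\mathcal H(\alpha,C)$. Take the Taylor polynomials of $m$ and $r$ at a point of the cube containing $B$. They have bounded coefficients, so replacing $X_j$ by $\widetilde X_j$ changes their values by at most $C/n$. As $V_B$ contains the constants,
$$\operatorname{dist}(\widetilde m|_B,V_B)\le C\sqrt{|B|}\,(h_B^\beta+1/n),\qquad \operatorname{dist}(r|_B,V_B)\le C\sqrt{|B|}\,(h_B^\alpha+1/n).$$
By (1) and (6), the conditional mean of the block contribution has absolute value at most $C\sum_B|B|h_B^s+C$, simultaneously for all $f$.

By Hoeffding's lemma over the independent blocks, the centered contribution satisfies the hypothesis of Lemma E.3 with $v=\sum_B|B|^2\le nK$. Its expected supremum is at most $C\sqrt{nK}\,n^{-2\gamma}$.

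**The term $\Delta_2$.** Given the covariates, Lemma E.3 bounds the expected supremum of the absolute inner sum by $C\sqrt{n_A}$. By (8),
$$\mathbb E\big[\mathbf 1_{\mathcal E}\sup_f|\Delta_2|\big]\le Cn^{1/4}\sqrt K\log n .$$

**The term $\Delta_3$.** Condition on all covariates and indicators. Lemmas E.4 and E.3, with $v=4n$, bound the expected supremum by $Cn^{1/2-2\gamma}$.

Adding these bounds and (7) proves the lemma, since $\gamma\le1/8$. ∎

## C Proofs for Section 6

### C.1 Proof of Proposition 6.1

We first show that pruning $K$ points leaves a nonempty set. Let $\phi_j\in\mathbb Z^q$ be the vector of monomials of degree at most $\ell$ in $\lfloor nX_j\rfloor$. For the current set, put $\Gamma=\sum_j\phi_j\phi_j^\top$. The leverage of $j$ is $\phi_j^\top\Gamma^+\phi_j$, where $\Gamma^+$ is the pseudoinverse.

The product of the nonzero eigenvalues of $\Gamma$ is, up to sign, a coefficient of its characteristic polynomial. It is therefore a positive integer. It is at most $(qn^{2\ell+1})^q$, because $\operatorname{tr}\Gamma\le qn^{2\ell+1}$.

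Deleting a point of leverage $1$ lowers the rank. Deleting a point of leverage $t\in(\lambda,1)$ preserves the range and multiplies the product by $1-t\le e^{-\lambda}$. The rank takes at most $q$ positive values, so the number of deletions is at most
$$q+q^2\lambda^{-1}\log(qn^{2\ell+1}).$$
This is less than $K$ for large $C_0$. Hence each iteration produces a $\lambda$-regular block of size at most $K$. After scale $h$, each cube has fewer than $K$ unassigned points per half. Taking $h=h_0$ proves validity.

At most $2K(2/h)^d$ points reach a scale $h>h_1$. Since $s'\le s$, $s'\le3d/4$ and $Kh_1^{-d}\le n$,
$$\sum_B|B|h_B^s\le nh_1^{s'}+CK\sum_{h>h_1}h^{s'-d}\le Cnh_1^{s'}\le Cn(K/n)^{s'/d}.\qquad∎$$

## D Risk Analyses

### D.1 Proofs of Theorems 5.3 and 6.2

By Assumption 3.1, $R(f)=\mathbb E[m_f(X)\mid D=1]$. We have the identity
$$|T|\big(\widehat R(f)-R(f)\big)=\sum_{j\in S}\big(f(X_j,Y_j)-m_f(X_j)\big)+\sum_{i=1}^nD_i\big(m_f(X_i)-R(f)\big)+\Delta(m_f). \tag{10}$$
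The rule does not see labels. So, given the covariates, the indicators and $S$, the first sum has independent centered terms. The second sum has i.i.d. centered terms. Both are linear in $f$, and Hoeffding's lemma with Lemma E.3 bounds their expected suprema by $C\sqrt n$.

We have $|T|\ge\epsilon n/2$ except with probability $e^{-cn}$, and the error never exceeds $2$. Thus
$$\mathbb E\sup_f|\widehat R(f)-R(f)|\le Cn^{-1/2}+\frac Cn\,\mathbb E\sup_f|\Delta(m_f)| .$$
Lemmas 5.1 and 5.2 give Theorem 5.3.

Proposition 6.1 and Lemma 5.2 give the bound of Theorem 6.2, since $(K/n)^{3/4}\le Cn^{-1/2}$ covers the case $s>3d/4$. If $s>d/2$, then $s'>d/2$, so the imbalance is $o(\sqrt n)$. ∎

### D.2 Proof of Theorem 5.4

Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^d$ and $|\varphi|\le1$. Put $\Phi=\int\varphi^2$ and $h=1/\lceil(32n/\Phi)^{1/d}\rceil$. Partition $[0,1]^d$ into cubes $Q$ of side $h$, and let $\varphi_Q$ be $\varphi$ rescaled to $Q$. For independent uniform signs $\sigma_Q$, define
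$$\zeta=\sum_Q\sigma_Q\varphi_Q,\qquad e=\tfrac14+\eta h^\alpha\zeta,\qquad m=\eta h^\beta\zeta .$$
Let $X$ be uniform and $\mathbb P(Y=1\mid X,D)=(1+m(X))/2$. For a small constant $\eta\le1/8$, Assumptions 3.1 and 3.2 hold for every choice of signs. Averaging over the signs,
$$\mathbb E\sum_{i\in T}m(X_i)=n\,\mathbb E\int em=n\eta^2h^s\Phi . \tag{11}$$

Condition on $(X_i,D_i)_{i\le n}$. The signs remain independent, and $S$ is independent of them. Let $j$ be a source point in a cube $Q$ that contains $k_j$ sample points.

- If $k_j=1$, Bayes' rule shows that the posterior mean of $\sigma_Q$ is $-\frac43\eta h^\alpha\varphi_Q(X_j)$. So the posterior mean of $m(X_j)$ is nonpositive.
- Suppose $k_j\ge2$, and put $t=\eta h^\alpha\le1/8$. Each point changes the log-odds of $\sigma_Q$ by at most $\log\frac{1/4+t}{1/4-t}\le16t$. The posterior mean of $\sigma_Q$ is the hyperbolic tangent of half the log-odds, so its absolute value is at most $8k_jt\le16(k_j-1)t$.

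In both cases the posterior mean of $m(X_j)$ is at most $16(k_j-1)\eta^2h^s$. This bound is nonnegative, so we may sum it over all $j\in[n]$. Since $\mathbb E(k_j-1)=(n-1)h^d\le\Phi/32$,
$$\mathbb E\sum_{j\in S}m(X_j)\le\tfrac12n\eta^2h^s\Phi .$$
With (11), some fixed choice of signs has $|\mathbb E\Delta(m)|\ge\frac12n\eta^2h^s\Phi\ge cn^{1-s/d}$.

For this distribution, (10) gives $\mathbb E[|T|(\widehat R(f)-R(f))]=\mathbb E\Delta(m)$. Since $|T|\le n$, we obtain $\mathbb E|\widehat R(f)-R(f)|\ge cn^{-s/d}$.

For the parametric term, take $e=1/4$ and $m=0$. The selected labels are independent uniform signs. The second and fourth moments give $\mathbb E[|\sum_{j\in S}Y_j|\mid S,T]\ge\sqrt{|S|/3}$. The event $1\le|T|\le n/2$ has probability at least $c$, and on it $|S|=|T|$. Hence the error is at least $cn^{-1/2}$. Taking the worse of the two distributions finishes the proof. ∎

### D.3 Proof of Theorem 6.3

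**A law of large numbers.** For every bounded measurable $g$,
$$\frac1n\sum_{j\in S}g(X_j)\to\mathbb E[Dg(X)]\quad\text{in probability}. \tag{12}$$
For continuous $g$, this holds because all but $o_P(n)$ pairs lie within one stratum, by (7), and $h_0\to0$. For general $g$, choose a continuous $g'$ with $\mathbb E|g(X)-g'(X)|$ arbitrarily small. No point is selected twice, so $\sum_{j\in S}|g-g'|(X_j)\le\sum_{j\le n}|g-g'|(X_j)$. This proves (12).

**Part (i).** Let $\varepsilon_j=f(X_j,Y_j)-m_f(X_j)$ and $\varsigma^2(x)=\mathbb E[\varepsilon_1^2\mid X_1=x]$. In (10), $\Delta(m_f)=o_P(\sqrt n)$ by Theorem 6.2.

Condition on the covariates, the indicators and the randomness of the algorithm. The variables $\varepsilon_j$, $j\in S$, are then independent, bounded and centered. By (12) and a Taylor expansion, the conditional characteristic function of $n^{-1/2}\sum_{j\in S}\varepsilon_j$ converges in probability to that of $\mathcal N(0,\mathbb E[D\varsigma^2(X)])$.

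The second sum in (10) is determined by the conditioning and obeys the ordinary central limit theorem. So the two normalized sums converge jointly to independent normals. Since $|T|/n\to\mathbb ED$, the limiting variance in (i) is
$$\mathbb E[\varsigma^2(X)\mid D=1]+\operatorname{Var}(m_f(X)\mid D=1)=\operatorname{Var}(f(X,Y)\mid D=1).$$

**Part (ii).** When $|T|\le n/2$,
$$|T|(\widehat\tau-\tau)=\sum_iD_i\big(Y_i'-m_f(X_i)-\tau\big)-\sum_{j\in S}\varepsilon_j-\Delta(m_f).$$
Add $(Y'_i)_{i\in T}$ to the conditioning. The same argument gives the limit $\mathcal N(0,\sigma^2)$ for $\sqrt{|T|}(\widehat\tau-\tau)$.

For a matched pair $(i,j)$,
$$Y'_i-Y_j-\tau=\big(Y_i'-m_f(X_i)-\tau\big)-\varepsilon_j+\big(m_f(X_i)-m_f(X_j)\big).$$
The average square of the last term tends to zero in probability, because all but $o_P(n)$ pairs share a stratum. The average squares of the first two terms tend to the two summands of $\sigma^2$, by the law of large numbers, conditional Chebyshev and (12). Their average product has conditional mean zero and variance $O(1/|T|)$. Hence $\widehat\sigma^2\to\sigma^2$ in probability, and (ii) follows.

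**Part (iii).** Proposition 6.1 and Appendix B.2 allow $\lambda=1/\log n$. On $\mathcal E$, the weighted imbalance $\sum_jW_jm_f(X_j)-\sum_{i\in T}m_f(X_i)$ equals $\Delta_1+\Delta_2$ up to an error of at most $n_{\rm sm}$. It is therefore $o_P(\sqrt n)$.

On $\mathcal E$, Lemma 4.3 and (8) give $|W_j-r(X_j)|\le C\sqrt\lambda+C\delta+|t_A|=o(1)$, uniformly over source points in large strata. With (7), this yields $\sum_j(W_j-(1-D_j)r(X_j))^2=o_P(n)$. By conditional Chebyshev,
$$\sum_jW_j\varepsilon_j=\sum_j(1-D_j)r(X_j)\varepsilon_j+o_P(\sqrt n).$$
Substituting into the weighted version of (10) and dividing by $|T|$ proves (iii). ∎

## E Auxiliary Lemmas

**Lemma E.1** (Hypercontractivity; O'Donnell, 2014, Theorem 10.21). *If $P$ is a polynomial of degree at most $J$ in independent Bernoulli variables with means in $[\epsilon,1-\epsilon]$, then $\|P\|_4\le(9/\epsilon)^{J/4}\|P\|_2$.*

**Lemma E.2** (Matrix Chernoff bound; Tropp, 2012, Theorem 1.1). *Let $Z$ be a sum of independent positive semidefinite $q\times q$ matrices of norm at most $b$, with $\mathbb EZ\succeq\mu I$. Then $\mathbb P(\lambda_{\min}(Z)\le\mu/2)\le qe^{-\mu/(8b)}$.*

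**Lemma E.3** (Dudley's inequality; Vershynin, 2018, Section 8.1). *Let $Z(x)$ be a random linear functional with $\mathbb Ee^{Z(x)}\le e^{v\|x\|_\infty^2/2}$ for all $x$. Suppose $\mathcal A$ lies in the sup-norm ball of radius $\omega\le2$ and $\log N(u,\mathcal A)\le L'u^{-p}$ with $p<2$. Then*
$$\mathbb E\sup_{x\in\mathcal A}|Z(x)|\le C(L',p)\sqrt v\,\omega^{1-p/2}.$$

This is the entropy integral of $\mathcal A\cup(-\mathcal A)\cup\{0\}$, taken up to its diameter.

**Lemma E.4** (Pivotal sampling; Deville and Tillé, 1998). *Let $w\in[0,1]^k$ have integer sum. There is a random $I\in\{0,1\}^k$ with the same sum such that $\mathbb Ee^{\langle x,I-w\rangle}\le e^{2k\|x\|_\infty^2}$ for all $x$.*

*Proof.* While two coordinates are fractional, move them in the direction $(1,-1)$ or $(-1,1)$ until one becomes an integer. Choose the direction with probabilities that give the move mean zero. The sum is preserved, so the process ends at an integer vector within $k$ steps. Each step changes $\langle x,w\rangle$ by at most $2\|x\|_\infty$. Applying Hoeffding's lemma to each step gives the bound. ∎
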